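\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hf}{\mathrm{HF}}
\newcommand{\sgd}{\mathrm{SGD}}
\newcommand{\mle}{\mathrm{MLE}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\md}{\mathrm{mid}}
\newcommand{\alg}{\texttt{PG-RLHF}}
\allowdisplaybreaks

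\title{Exploration-Driven Policy Optimization in RLHF:\\ A Short Proof by Averaging over Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, Winnicki, Dalal, Mannor and Srikant (2024) bounded the suboptimality of \alg, a policy gradient algorithm that explores with a policy cover and learns a linear reward from comparisons of trajectories. We prove their theorem from three short lemmas, for the same algorithm and under the same assumptions. The output is an average over phases whose losses are bounded, so the critic and the reward estimator need to be accurate only in expectation. Their analysis then reduces to second moments. The proof needs no auxiliary MDP, no confidence set for the reward, and no event on which all trajectories are short. It also sharpens the reward estimation error from $M_{\hf}^{-1/4}$ to $M_{\hf}^{-1}$, where $M_{\hf}$ is the number of queries per phase, and it repairs a horizon factor and a circular choice of parameters in the original argument.
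\end{abstract}

\section{Introduction}

In Reinforcement Learning from Human Feedback (RLHF), an agent sees which of two trajectories a person prefers, but never sees a reward \citep{christiano}. \citet{du} asked whether a policy gradient method can explore and learn under such feedback. Their algorithm \alg{} adds a reward estimation step to every phase of the PC-PG algorithm of \citet{pcpg}. Their main result (Theorem 4.2 there) shows that, with linear function approximation, its output is near-optimal up to a transfer error.

The original proof uses thirteen lemmas and four technical tools, and quotes its optimism, policy evaluation and maximum likelihood bounds from other papers. Much of this work makes every estimate accurate simultaneously with high probability. Every sampled trajectory must be short, every critic must fit, and every reward estimate must lie in a confidence ellipsoid.

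The theorem needs much less. The algorithm returns the average of $N$ policies, and none of them loses more than $H=1/(1-\gamma)$. A phase with a poor estimate therefore costs at most $H/N$. It suffices to bound the expected error of each phase, and then to apply one Chernoff bound across the phases.

Our contributions are the following.
\begin{itemize}
\item We give a complete proof of the theorem from three lemmas: a Bellman inequality, a bound for the critic, and a bound for the reward estimator. The only result we quote beyond textbook facts is Azuma's inequality for vectors.
\item We analyze the maximum likelihood estimator (MLE) directly in the population norm, by computing two variances. A projection argument carries its error to the critic without the square-root loss of the original proof.
\item We obtain a bound with explicit constants (Theorem~\ref{thm:explicit}) and deduce the original statement from it (Theorem~\ref{thm:du}). Section~\ref{sec:compare} explains the points at which the original bookkeeping needs care.
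\end{itemize}

\section{Related Work}

The proof of \citet{du} is the only earlier proof of this theorem that we know. We keep two of its ideas: an intermediate critic fitted to the estimated reward, and the elliptical potential lemma \citep{abbasi} applied to features of whole trajectories.

The split into known and unknown states goes back to \citet{kearns} and \citet{brafman}. Our Lemma~\ref{lem:phase} condenses the optimism argument of \citet{pcpg}. In place of their absorbing MDP, it stops the performance difference identity \citep{kakade} at the first unknown state. The use of exponential weights at each state is from \citet{evendar}, and the transfer error is from \citet{aklm}. The recursion in Lemma~\ref{lem:critic} is the usual one for stochastic gradient descent (SGD) \citep{ssbd}. Lemma~\ref{lem:mle} begins with the curvature argument of \citet{shah} and \citet{zhu}, who continue with tail bounds for quadratic forms in the empirical norm.

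With observed rewards, \citet{zanette} and \citet{liu} obtain better rates than PC-PG by changing the algorithm, and the latter also simplify the analysis for linear MDPs. \citet{wang} reduce preference feedback to reward feedback through a different querying scheme. \citet{jia} transfer trajectory-level errors between policies under a concentrability assumption. These results do not give a guarantee for \alg.

\section{Formulation}

The setting is that of \citet{du}. A discounted MDP has state space $\cS$, a finite action space $\cA$ with $|\cA|\ge2$, unknown transitions, a reward $r:\cS\times\cA\to[0,1]$, a discount $\gamma\in[0,1)$ and an initial state $s_{\init}$. Put $H:=1/(1-\gamma)$.

A trajectory $\tau$ ends with probability $1-\gamma$ after each state-action pair. Its number of pairs $|\tau|$ is thus geometric, with $\E|\tau|=H$ and $\E|\tau|^2\le 2H^2$. For a function $f$ on $\cS\times\cA$, let $f(\tau)$ be the sum of $f$ along $\tau$. A query on two trajectories returns an independent label $y\in\{0,1\}$ from the model of \citet{bt}:
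\[
\Pr[y=1]=\sigma\big(r(\tau^{(1)})-r(\tau^{(2)})\big),\qquad \sigma(x):=1/(1+e^{-x}).
\]

\textbf{Notation.} Let $\cO^\pi_\rho$ be the law of a trajectory that starts from $\rho$ (a state, a pair, or a distribution of pairs) and follows $\pi$. The value functions for a reward $f$ are
\[
Q^\pi(s,a;f)=\E_{\cO^\pi_{s,a}}f(\tau),\qquad V^\pi(s;f)=\E_{\cO^\pi_s}f(\tau).
\]
Let $d^\pi$ be the normalized discounted occupancy from $s_{\init}$, so that $V^\pi(s_{\init};f)=H\,\E_{d^\pi}f$. A mixture of policies draws one component per trajectory. For an optimal policy $\pi^*$, the suboptimality of $\pi$ is
\[
\Delta(\pi):=V^{\pi^*}(s_{\init};r)-V^\pi(s_{\init};r)\le H .
\]
We write $\|v\|_A^2=v^\top Av$ for a matrix $A\succeq0$, $\|f\|_\rho^2=\E_\rho f^2$ for a distribution $\rho$, and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Linear Function Approximation}

The agent knows a feature map $\phi:\cS\times\cA\to\R^d$ with $\|\phi(s,a)\|\le1$, and a radius $W_\mu>0$.

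\begin{assumption}[Linear Reward Function]\label{as:reward}
$r=\phi^\top\mu^*$ for some $\mu^*$ with $\|\mu^*\|\le W_\mu$.
\end{assumption}

\subsection{Baseline Policy}

The second trajectory in each query comes from a fixed policy $\pi^{\base}$.

\begin{assumption}[Baseline Policy]\label{as:base}
There is $c_{\base}\in(0,1)$ with the following property. For every $(s,a)$ and $\pi$, if $\tau^{(1)}\sim\cO^\pi_{s,a}$ and $\tau^{(2)}\sim\cO^{\pi^{\base}}_{s_{\init}}$ are independent and $z=\phi(\tau^{(1)})-\phi(\tau^{(2)})$, then
\[
\E[zz^\top]\succeq c_{\base}\,\E\big[\phi(\tau^{(2)})\phi(\tau^{(2)})^\top\big].
\]
\end{assumption}

\section{Policy Optimization for RLHF with Linear Function Approximation}

\subsection{Algorithm \alg}

We restate Algorithms 1 and 2 of \citet{du}, writing $\zeta$ for their $\zeta_{\cov}$ and $\pi_t$ for their inner-loop policies. Let $\Theta:=\{\theta:\|\theta\|\le W_\theta\}$ and start from any policy $\pi^0$. Phase $n=0,\dots,N-1$ has three steps, each using fresh samples.

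\medskip
\textbf{Coverage Update.} Let $\hat\Sigma^n$ be the average of $\phi\phi^\top$ over $K$ samples from $d^{\pi^n}$. Set
\[
\hat\Sigma^n_{\cov}:=\zeta I+\sum_{i=0}^n\hat\Sigma^i,\qquad
\rho^n:=\frac1{n+1}\sum_{i=0}^n d^{\pi^i},\qquad
b^n:=H\cdot\mathbf 1\big\{\phi^\top(\hat\Sigma^n_{\cov})^{-1}\phi\ge\beta\big\}.
\]
The known states are $\cK^n:=\{s: b^n(s,a)=0\text{ for all }a\}$.

\medskip
\textbf{Human Feedback Collection.} Query $M_{\hf}$ independent pairs
\[
\tau^{(1)}_j\sim\frac1n\sum_{i=1}^n\cO^{\pi^i}_{\rho^{i-1}},\qquad \tau^{(2)}_j\sim\cO^{\pi^{\base}}_{s_{\init}},
\]
with $\tau^{(1)}_j\sim\cO^{\pi^0}_{s_{\init}}$ when $n=0$. Let $\hat\mu^n$ maximize the likelihood of the labels over $\|\mu\|\le W_\mu$, and put $\hat r^n:=\phi^\top\hat\mu^n$.

\medskip
\textbf{Policy Update.} For $t=0,\dots,T-1$, define a policy $\pi_t$ and a critic $\theta^t$ as follows. At $s\notin\cK^n$, the policy is uniform over the actions with a positive bonus. At $s\in\cK^n$,
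\[
\pi_t(a|s)\propto\exp\Big(\eta\sum_{k<t}\phi(s,a)^\top\theta^k\Big).
\]
Start from any $\theta^{t,0}\in\Theta$. For $j=0,\dots,M_{\sgd}-1$, draw $(s_j,a_j)\sim\rho^n$ and $\tau_j\sim\cO^{\pi_t}_{s_j,a_j}$, put $\phi_j:=\phi(s_j,a_j)$, and set
\[
Y_j:=(\hat r^n+b^n)(\tau_j)-b^n(s_j,a_j),\qquad
\theta^{t,j+1}:=\mathrm{Proj}_\Theta\big(\theta^{t,j}-2\xi(\phi_j^\top\theta^{t,j}-Y_j)\phi_j\big).
\]
The critic $\theta^t$ is the average of $\theta^{t,0},\dots,\theta^{t,M_{\sgd}-1}$. The phase returns the uniform mixture $\pi^{n+1}$ of $\pi_0,\dots,\pi_{T-1}$.

\medskip
The output $\pi^{\out}$ is the uniform mixture of $\pi^1,\dots,\pi^N$.

\medskip
\textbf{Parameters.} Fix $\delta\in(0,1)$, a number $W_Q\ge\max\{W_\theta,H(H+W_\mu)\}$, and $W_A:=2W_Q$. We require
\begin{equation}\label{eq:par}
\beta,\zeta\in(0,1],\qquad K\ge\frac{16N\log(4/\delta)}{\zeta^2},\qquad
\eta=\frac{\sqrt{\log|\cA|}}{W_A\sqrt T},\qquad \frac13\le\xi\sqrt{M_{\sgd}}\le\frac12 .
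\end{equation}
\citet{du} take $W_\mu=1$, $W_\theta=2H^2-H$ and $W_Q=2H^2$, which we call the \emph{standard radii}. Their other choices satisfy \eqref{eq:par}, provided that $T$ in their SGD step size $W_\theta/((W_Q+W_\theta)\sqrt T)$ is read as the number of SGD steps.

\subsection{Theoretical Guarantee of Algorithm \alg}

In phase $n$, let $q_t:=Q^{\pi_t}(\cdot,\cdot\,;r+b^n)-b^n$, and let $\theta^t_*$ minimize $\|\phi^\top\theta-q_t\|_{\rho^n}$ over $\Theta$.

\begin{assumption}[Bounded Transfer Error]\label{as:bias}
In all phases and iterations,
\[
\E_{s\sim d^{\pi^*},\,a\sim\mathrm{Unif}(\cA)}\big[(\phi(s,a)^\top\theta^t_*-q_t(s,a))^2\big]\le\varepsilon_{\bias}.
\]
\end{assumption}

For any $W_\tau\ge H$, define
\[
c_{\mle}:=\frac1{2+e^{-2W_\tau W_\mu}+e^{2W_\tau W_\mu}},\qquad
\varepsilon_{\hf}:=\frac1{c_{\mle}}\sqrt{\frac d{M_{\hf}}}+24\,W_\mu W_\tau\, e^{-W_\tau/(2H)} .
\]
The length threshold $W_\tau$ appears only in the analysis. Also let $\iota:=\log\frac{3NW_Q}{\zeta\delta}$.

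\begin{theorem}\label{thm:explicit}
Under Assumptions~\ref{as:reward}, \ref{as:base} and \ref{as:bias} and condition \eqref{eq:par}, with probability at least $1-\delta$,
\begin{align}
\Delta(\pi^{\out})\le{}& H\sqrt{2|\cA|\varepsilon_{\bias}}+2HW_A\sqrt{\frac{\log|\cA|}T}+6HW_\theta\sqrt{\beta\zeta}\nonumber\\
&+\frac{10HW_Q\sqrt{\beta N}}{M_{\sgd}^{1/4}}+\frac{8(\beta N\varepsilon_{\hf})^2}{c_{\base}}+\frac{17H^2d\,\iota}{N\beta}.\label{eq:main}
\end{align}
\end{theorem}

The theorem of \citet{du} follows by arithmetic.

\begin{theorem}[Theorem 4.2 of \citealp{du}]\label{thm:du}
Make the assumptions of Theorem~\ref{thm:explicit}.

\textup{(i)} Take the standard radii, $\zeta\le N/\sqrt{M_{\sgd}}$ and $W_\tau\ge H\min\{\log(3M_{\hf}),\,6\log(2NH/c_{\base})\}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:du}
\Delta(\pi^{\out})\le\tilde O\bigg(H\sqrt{|\cA|\varepsilon_{\bias}}+\frac{HW_A}{\sqrt T}+\frac{HW_Q\sqrt{\beta N}}{M_{\sgd}^{1/4}}
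+\frac{H\sqrt{\beta W_QNd}}{\sqrt{c_{\mle}}\,c_{\base}^{1/4}M_{\hf}^{1/4}}+\frac{Hd}{N\beta}\bigg),
\end{equation}
where $\tilde O$ hides logarithms of $N$, $M_{\hf}$, $H$, $|\cA|$, $1/\zeta$ and $1/\delta$.

\textup{(ii)} For every $\varepsilon\in(0,H]$, the parameters can be chosen, with $W_\tau=\tilde O(H)$, so that with probability at least $1-\delta$,
\[
\Delta(\pi^{\out})\le\varepsilon+2H\sqrt{|\cA|\varepsilon_{\bias}},
\]
and the algorithm uses
\[
\tilde O\bigg(\frac{H^{13}W_Q^6d^3}{\varepsilon^9}+\frac{H^7d^4}{c_{\mle}^2c_{\base}\,\varepsilon^4}\bigg)\text{ samples}
\quad\text{and}\quad
\tilde O\bigg(\frac{H^6d^4}{c_{\mle}^2c_{\base}\,\varepsilon^4}\bigg)\text{ queries}.
\]
\end{theorem}

\textbf{Remark.} The counts given by \citet{du} scale as $d^9/\varepsilon^{18}$ samples and $d^7/\varepsilon^{12}$ queries. Both papers treat $c_{\mle}^{-1}$ as a separate parameter. It is exponential in $W_\tau$, which is at least $H$ and grows logarithmically with $1/\varepsilon$.

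\medskip
\emph{Proof Sketch.} A Bellman inequality bounds the loss of phase $n$ by the critic error on known states plus the value of the bonus. The critic error is at most the SGD error plus the error of $\hat r^n$ on trajectories of the new policy. The AM--GM inequality splits the latter into the error on past trajectories and the novelty of the new ones. This gives
\[
\Delta(\pi^{n+1})\le(\text{first line of \eqref{eq:main}})+Z_n+\frac{H^2}\beta(x_n+x'_n).
\]
Here $Z_n\ge0$ has a small conditional mean, and $x_n,x'_n$ are elliptical potential increments. Since the left side is at most $H$, we may truncate all three. A Chernoff bound then sums the first, and the potential lemma sums the other two. Appendix~\ref{apx:proofs} gives the full proof.\hfill$\Box$

\subsection{Comparison with the Original Analysis}\label{sec:compare}

Table~\ref{tab} shows what replaces each part of the original proof. Three points about the statement need comment.

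\begin{table}[t]
\centering\small
\begin{tabular}{p{2.6cm}p{6.3cm}p{5.6cm}}
\toprule
& \citet{du} & This paper\\
\midrule
Optimism & Three MDPs and four lemmas & One Bellman inequality\\
Trajectory length & Union bound over all rollouts & Second moments\\
Critic & Quoted high-probability bound & One recursion in expectation\\
Reward estimate & Quoted confidence set, matrix Bernstein & Two variances\\
Reward to critic & Comparison of four squared losses & Projection is nonexpansive\\
Baseline policy & A separate potential sum & One triangle inequality\\
Coverage matrix & Matrix Bernstein and two lemmas & Vector Azuma inequality\\
Confidence & Every estimate succeeds & One Chernoff bound over phases\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs. Both also use exponential weights and the elliptical potential lemma.}\label{tab}
\end{table}

\textbf{Regularization.} The five-term display of \citet{du} abbreviates the full bound in their Appendix D.4, which has two more terms. One is $10HW_\theta\sqrt{\beta\zeta}$, which appears in \eqref{eq:main} with constant $6$. The condition on $\zeta$ in part (i) only serves to absorb this term. For their choice $\zeta=1$ it reads $M_{\sgd}\le N^2$. The other term comes from regularizing the covariance of the human data and does not arise here.

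\textbf{The value of the bonus.} The bonus has height $H$, so its value is $H^2$ times the occupancy of the pairs that carry it. Lemma D.3 of \citet{du} uses $H$ in place of $H^2$. Appendix~\ref{apx:example} shows that the last term of \eqref{eq:main} does need $H^2$. The form \eqref{eq:du} remains true for a technical reason: it is nontrivial only if $\log M_{\hf}\ge H$, and $\tilde O$ hides $\log M_{\hf}$ in both papers. The counts in part (ii) include the extra factor explicitly.

\textbf{Tuning.} \citet{du} set $W_\tau=H\log(1/\delta')$ with $1/\delta'\ge3M_{\hf}$. Part (i) covers this choice. However, it gives $c_{\mle}^{-2}>M_{\hf}$, while their tuning requires $M_{\hf}\ge c_{\mle}^{-2}$. We therefore prove part (ii) with different parameter values. Our analysis tolerates a small fraction of long trajectories, so $W_\tau$ can be fixed before $M_{\hf}$.

\section{Conclusion}

The guarantee for \alg{} follows from one Bellman inequality and two second-moment bounds, because averaging over phases supplies the high probability. We have not treated the neural extension of \citet{du}, which has additional linearization errors. The same averaging may shorten that analysis as well.

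\appendix

\section{Proofs for Linear Function Approximation}\label{apx:proofs}

Define
\[
u_n:=\hat\mu^n-\mu^*,\qquad
\Sigma^i:=\E_{d^{\pi^i}}[\phi\phi^\top],\qquad
G^i:=\E_{\tau\sim\cO^{\pi^i}_{\rho^{i-1}}}[\phi(\tau)\phi(\tau)^\top].
\]
Then $\|u_n\|\le2W_\mu$, $\tr\Sigma^i\le1$ and $\tr G^i\le2H^2$. Let $\cF_n$ be the history before phase $n$. It determines $\pi^i$, $\rho^i$, $\Sigma^i$ and $G^i$ for $i\le n$.

\subsection{Performance Difference and Policy Gradient}

Let $B:=H\sqrt{2|\cA|\varepsilon_{\bias}}+2HW_A\sqrt{\log|\cA|/T}$.

\begin{lemma}[One Phase]\label{lem:phase}
For every phase $n$ and every outcome of the sampling,
\[
\Delta(\pi^{n+1})\le B+\frac{2H\sqrt\beta}T\sum_{t=0}^{T-1}\|\theta^t_*-\theta^t\|_{\hat\Sigma^n_{\cov}}
+\frac{H^2}\beta\tr\big((\hat\Sigma^n_{\cov})^{-1}\Sigma^{n+1}\big).
\]
\end{lemma}

\begin{proof}
Put
\[
U_t(s):=V^{\pi^*}(s;r)-V^{\pi_t}(s;r+b^n),\qquad
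D_tf(s):=\sum_a\big(\pi^*(a|s)-\pi_t(a|s)\big)f(s,a).
\]
If $s\notin\cK^n$, then $\pi_t$ collects the bonus $H$ at once and all later rewards are nonnegative, so $U_t(s)\le0$. If $s\in\cK^n$, then $b^n(s,\cdot)=0$, and the Bellman equations give
\[
U_t(s)=D_tq_t(s)+\gamma\,\E\,U_t(s'),
\]
where $s'$ is the next state under $\pi^*$. Unroll this identity until the first unknown state. Since $U_t$ is bounded,
\begin{equation}\label{eq:stop}
U_t(s_{\init})\le H\int D_tq_t\,d\nu,\qquad
\nu(\cdot):=\frac1H\sum_{h\ge0}\gamma^h\,{\Pr}^{\pi^*}\big[s_h\in\cdot\,,\ s_0,\dots,s_h\in\cK^n\big].
\end{equation}
The measure $\nu$ is supported on $\cK^n$, does not depend on $t$, and is at most the state marginal of $d^{\pi^*}$. We split $q_t$ into three parts.

\emph{The part $q_t-\phi^\top\theta^t_*$.} Two probability vectors are at Euclidean distance at most $\sqrt2$, so $(D_tf(s))^2\le2\sum_af(s,a)^2$. By Jensen's inequality and Assumption~\ref{as:bias}, this part contributes at most $\sqrt{2|\cA|\varepsilon_{\bias}}$ to the integral.

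\emph{The part $\phi^\top(\theta^t_*-\theta^t)$.} At a known state, every action has $\|\phi\|_{(\hat\Sigma^n_{\cov})^{-1}}\le\sqrt\beta$. So this part contributes at most $2\sqrt\beta\,\|\theta^t_*-\theta^t\|_{\hat\Sigma^n_{\cov}}$.

\emph{The part $\phi^\top\theta^t$.} Fix $s\in\cK^n$, and let $g_t(a)$ be $\phi(s,a)^\top\theta^t$ minus its mean under $\pi_t(\cdot|s)$. Then $|g_t|\le W_A$ and $\pi_{t+1}(a|s)\propto\pi_t(a|s)e^{\eta g_t(a)}$. By Hoeffding's lemma the normalizing constant is at most $e^{\eta^2W_A^2/2}$. Hence, for every $a$,
\[
1\ge\pi_T(a|s)\ge|\cA|^{-1}\exp\Big(\eta\sum_tg_t(a)-T\eta^2W_A^2/2\Big).
\]
Take logarithms and average over $a\sim\pi^*(\cdot|s)$. On average over $t$, this part contributes at most $2W_A\sqrt{\log|\cA|/T}$.

Finally, $\Delta(\pi^{n+1})=\frac1T\sum_tU_t(s_{\init})+H\,\E_{d^{\pi^{n+1}}}b^n$, and $b^n\le\frac H\beta\,\phi^\top(\hat\Sigma^n_{\cov})^{-1}\phi$.
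\end{proof}

\subsection{Q-value Function Fitting}

\begin{lemma}[Critic]\label{lem:critic}
For every phase $n$, there is an $\cF_{n+1}$-measurable $E_n\ge0$ such that
\[
\frac1T\sum_{t=0}^{T-1}\|\phi^\top(\theta^t_*-\theta^t)\|_{\rho^n}\le\|u_n\|_{G^{n+1}}+E_n,
\qquad \E[E_n|\cF_n]\le\frac{\sqrt6\,W_Q}{M_{\sgd}^{1/4}}.
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho^n$ and $M=M_{\sgd}$. Given $(s_j,a_j)$, the label $Y_j$ has mean $\hat q_t(s_j,a_j)$, where
\[
\hat q_t:=q_t+Q^{\pi_t}(\cdot,\cdot\,;\phi^\top u_n).
\]
Let $\theta^t_{\md}$ minimize $\|\phi^\top\theta-\hat q_t\|_\rho$ over $\Theta$, and set $E_n:=\frac1T\sum_t\|\phi^\top(\theta^t-\theta^t_{\md})\|_\rho$.

The functions $\phi^\top\theta^t_*$ and $\phi^\top\theta^t_{\md}$ are the projections of $q_t$ and $\hat q_t$ onto the same closed convex subset of $L^2(\rho)$. Projection is nonexpansive. Together with Jensen's inequality, this gives
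\[
\|\phi^\top(\theta^t_*-\theta^t_{\md})\|_\rho^2\le\|\hat q_t-q_t\|_\rho^2\le\E_{\tau\sim\cO^{\pi_t}_\rho}(\phi(\tau)^\top u_n)^2 .
\]
The average of the right side over $t$ is $\|u_n\|^2_{G^{n+1}}$, and the first claim follows.

For the second claim, condition on the history before iteration $t$, and put $v_j:=\theta^{t,j}-\theta^t_{\md}$. Optimality of $\theta^t_{\md}$ gives $\langle\phi^\top\theta^t_{\md}-\hat q_t,\phi^\top v_j\rangle_\rho\ge0$, that is,
\[
\langle\phi^\top\theta^{t,j}-\hat q_t,\ \phi^\top v_j\rangle_\rho\ge\|\phi^\top v_j\|_\rho^2 .
\]
Also $|Y_j|\le(H+W_\mu)|\tau_j|$, so $\E(\phi_j^\top\theta^{t,j}-Y_j)^2\le(1+\sqrt2)^2W_Q^2\le6W_Q^2$. Expanding one projected step, we get
\[
\E\|v_{j+1}\|^2\le\E\|v_j\|^2-4\xi\,\E\|\phi^\top v_j\|_\rho^2+24\xi^2W_Q^2 .
\]
Sum over $j$, and use $\|v_0\|\le2W_Q$, convexity and \eqref{eq:par}:
\[
\E\|\phi^\top(\theta^t-\theta^t_{\md})\|_\rho^2\le\frac{W_Q^2}{\xi M}+6\xi W_Q^2\le\frac{6W_Q^2}{\sqrt M}.
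\]
Jensen's inequality completes the proof.
\end{proof}

\subsection{Human Feedback}

\begin{lemma}[MLE]\label{lem:mle}
For every phase $n$,
\[
\E\Big[\sum_{i=1}^n\|u_n\|_{G^i}^2\,\Big|\,\cF_n\Big]\le\frac{4n\,\varepsilon_{\hf}^2}{c_{\base}} .
\]
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Otherwise condition on $\cF_n$, and write $u=u_n$, $M=M_{\hf}$, $c=c_{\mle}$ and $R=2W_\tau$. The vectors $z_j:=\phi(\tau_j^{(1)})-\phi(\tau_j^{(2)})$ are independent copies of a vector $z$. Let $\Psi:=\E[zz^\top]$. Assumption~\ref{as:base} is preserved by mixtures, and $\phi(\tau^{(1)})=z+\phi(\tau^{(2)})$. Therefore
\[
\frac1n\sum_{i=1}^nG^i\preceq2\Psi+\frac2{c_{\base}}\Psi\preceq\frac4{c_{\base}}\Psi ,
\]
and it suffices to show that $\E\|u\|_\Psi^2\le\varepsilon_{\hf}^2$. Define
\[
g:=\frac1M\sum_j\big(y_j-\sigma(z_j^\top\mu^*)\big)z_j,\qquad
\hat\Psi_R:=\frac1M\sum_jz_jz_j^\top\mathbf 1\{\|z_j\|\le R\},\qquad \Psi_R:=\E\hat\Psi_R .
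\]

The first-order condition for $\hat\mu^n$, tested against $\mu^*$, is
\[
\frac1M\sum_j\big(\sigma(z_j^\top\hat\mu^n)-\sigma(z_j^\top\mu^*)\big)z_j^\top u\le g^\top u .
\]
Every summand is nonnegative. If $\|z_j\|\le R$, it is at least $c(z_j^\top u)^2$, because $\sigma'\ge c$ on $[-RW_\mu,RW_\mu]$. Thus $u^\top\hat\Psi_Ru\le g^\top u/c$, and
\begin{equation}\label{eq:basic}
\|u\|_\Psi^2\le\frac{g^\top u}c+u^\top(\Psi_R-\hat\Psi_R)u+u^\top(\Psi-\Psi_R)u .
\end{equation}

Let $J$ be the pseudoinverse of $\Psi^{1/2}$. Almost surely $z$ lies in the range of $\Psi$, and $u^\top v\le\|u\|_\Psi\|Jv\|$ for every $v$ in that range. Let $\kappa^2:=\E[\|z\|^2\mathbf 1\{\|z\|>R\}]$. By Cauchy--Schwarz, the last term of \eqref{eq:basic} is at most $\|u\|_\Psi\|u\|\kappa$. Dividing \eqref{eq:basic} by $\|u\|_\Psi$, if it is nonzero, gives
\begin{equation}\label{eq:three}
\|u\|_\Psi\le\frac{\|Jg\|}c+2W_\mu\|J(\Psi_R-\hat\Psi_R)\|_F+2W_\mu\kappa .
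\end{equation}
Both random terms are norms of averages of $M$ independent centered variables. Since $\E\|Jz\|^2\le d$ and a label has conditional variance at most $1/4$,
\[
\E\|Jg\|^2\le\frac d{4M},\qquad \E\|J(\Psi_R-\hat\Psi_R)\|_F^2\le\frac{R^2d}M .
\]
To bound $\kappa$, note that $\|z\|$ is at most twice the length of the longer trajectory. The geometric law is memoryless and $W_\tau\ge H$, so
\[
\kappa^2\le8\,\E\big[|\tau|^2\mathbf 1\{|\tau|>W_\tau\}\big]\le8e^{1-W_\tau/H}\,\E(W_\tau+|\tau|)^2\le144\,W_\tau^2e^{-W_\tau/H}.
\]
Minkowski's inequality in \eqref{eq:three} now yields
\[
\sqrt{\E\|u\|_\Psi^2}\le\Big(\frac1{2c}+2W_\mu R\Big)\sqrt{\frac dM}+24\,W_\mu W_\tau e^{-W_\tau/(2H)} .
\]
This is at most $\varepsilon_{\hf}$, because $1/c\ge4+(RW_\mu)^2\ge4RW_\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}

\begin{proof}
The $NK$ coverage samples give martingale differences $(\phi\phi^\top-\Sigma^i)/K$ of Frobenius norm at most $\sqrt2/K$. By Lemma~\ref{lem:azuma} and \eqref{eq:par}, with probability at least $1-\delta/2$,
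\begin{equation}\label{eq:cov}
\frac\zeta2I+\sum_{i=0}^n\Sigma^i\preceq\hat\Sigma^n_{\cov}\preceq\frac{3\zeta}2I+\sum_{i=0}^n\Sigma^i\qquad\text{for all }n<N .
\end{equation}
Define
\begin{align*}
C_n&:=\frac\zeta2I+\sum_{i=1}^n\Sigma^i, & x_n&:=\tr(C_n^{-1}\Sigma^{n+1}),\\
\Lambda_n&:=\frac{I}{(NW_\mu)^2}+\sum_{i=1}^nG^i, & x'_n&:=\tr(\Lambda_n^{-1}G^{n+1}).
\end{align*}

\textbf{One phase.} Suppose \eqref{eq:cov} holds. Then $\hat\Sigma^n_{\cov}\succeq C_n$, and
\[
\|v\|_{\hat\Sigma^n_{\cov}}\le\sqrt N\|\phi^\top v\|_{\rho^n}+3W_\theta\sqrt\zeta\qquad\text{whenever }\|v\|\le2W_\theta .
\]
With $B':=B+6HW_\theta\sqrt{\beta\zeta}$, Lemmas~\ref{lem:phase} and \ref{lem:critic} give
\[
\Delta(\pi^{n+1})\le B'+2H\sqrt{\beta N}\,\big(E_n+\|u_n\|_{G^{n+1}}\big)+\frac{H^2}\beta x_n .
\]
By Cauchy--Schwarz, $\|u_n\|_{G^{n+1}}\le\|u_n\|_{\Lambda_n}\sqrt{x'_n}$. So, by AM--GM,
\[
2H\sqrt{\beta N}\,\|u_n\|_{G^{n+1}}\le\beta^2N\|u_n\|_{\Lambda_n}^2+\frac{H^2}\beta x'_n .
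\]
Put $Z_n:=2H\sqrt{\beta N}E_n+\beta^2N\|u_n\|^2_{\Lambda_n}$. Since $\Delta(\pi^{n+1})\le H\le H^2/\beta$, we may truncate each term:
\begin{equation}\label{eq:trunc}
\Delta(\pi^{n+1})\le B'+\min\{H,Z_n\}+\frac{H^2}\beta\big(\min\{1,x_n\}+\min\{1,x'_n\}\big).
\end{equation}

\textbf{Summing over phases.} By Lemma~\ref{lem:potential},
\[
\sum_{n=0}^{N-1}\big(\min\{1,x_n\}+\min\{1,x'_n\}\big)\le2d\log\Big(1+\frac{2N}\zeta\Big)+2d\log(1+2N^3H^2W_\mu^2)\le8d\iota .
\]
Lemmas~\ref{lem:critic} and \ref{lem:mle} do not rely on \eqref{eq:cov}, and they give
\[
\E[Z_n|\cF_n]\le\bar z:=\frac{5HW_Q\sqrt{\beta N}}{M_{\sgd}^{1/4}}+\frac{4(\beta N\varepsilon_{\hf})^2}{c_{\base}}+\frac4N .
\]
As $e^x\le1+2x$ on $[0,1]$, we have $\E[e^{\min\{H,Z_n\}/H}\,|\,\cF_n]\le e^{2\bar z/H}$. By the tower rule and Markov's inequality, with probability at least $1-\delta/2$,
\[
\sum_{n=0}^{N-1}\min\{H,Z_n\}\le2N\bar z+H\log(2/\delta).
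\]
When this and \eqref{eq:cov} both hold, the average of \eqref{eq:trunc} over $n$ gives
\[
\Delta(\pi^{\out})\le B'+2\bar z+\frac{H\iota}N+\frac{8H^2d\iota}{N\beta},
\]
which is at most the right side of \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:du}}

\begin{proof}
(i) The first, second and fourth terms of \eqref{eq:main} appear in \eqref{eq:du}. The third is at most the fourth, because $\zeta\le N/\sqrt{M_{\sgd}}$.

The fifth term is $O(\Gamma+\Gamma')$, where
\[
\Gamma:=\frac{\beta^2N^2d}{c_{\mle}^2c_{\base}M_{\hf}},\qquad \Gamma':=\frac{\beta^2N^2W_\tau^2e^{-W_\tau/H}}{c_{\base}} .
\]
If $W_\tau\ge H\log(3M_{\hf})$, then $\Gamma'\le\Gamma$, since $W_\tau\le1/c_{\mle}$. If $W_\tau\ge6H\log(2NH/c_{\base})$, then $\Gamma'\le1/N$, since $x^2e^{-x}\le3e^{-x/2}$ for $x\ge0$. As $\Delta(\pi^{\out})\le H$, we may replace $\Gamma$ by $\min\{H,\Gamma\}\le H\Gamma^{1/4}$. This is at most the fourth term of \eqref{eq:du}.

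The last term of \eqref{eq:main} remains. If $M_{\hf}\ge c_{\mle}^{-2}$, then $\log M_{\hf}\ge4W_\tau\ge H$, so this term is at most $17\iota\log(M_{\hf})\cdot Hd/(N\beta)$. If $M_{\hf}<c_{\mle}^{-2}$, the last two terms of \eqref{eq:du} sum to at least $H(\sqrt{\beta N}+1/(\beta N))\ge H$, and \eqref{eq:du} is trivial.

(ii) Choose the parameters in the following order, with $\delta/2$ in place of $\delta$. First set
\[
\beta=1,\qquad \zeta=\Big(\frac{\varepsilon}{30HW_Q}\Big)^2,\qquad T=\Big\lceil\frac{100H^2W_A^2\log|\cA|}{\varepsilon^2}\Big\rceil .
\]
Let $N$ be the least positive integer with $N\ge85H^2d\iota/\varepsilon$. Since $\iota$ is logarithmic in $N$, we have $N=\tilde O(H^2d/\varepsilon)$. Set $M_{\sgd}=\lceil(50HW_Q/\varepsilon)^4N^2\rceil$, and take $\eta$, $\xi$ and the least $K$ allowed by \eqref{eq:par}.

Next put $\alpha:=\sqrt{c_{\base}\,\varepsilon/160}\,/N$. Let $W_\tau\ge H$ be the least integer with $24W_\mu W_\tau e^{-W_\tau/(2H)}\le\alpha$, so that $W_\tau=\tilde O(H)$. This fixes $c_{\mle}$. Finally set $M_{\hf}=\lceil d/(c_{\mle}\alpha)^2\rceil$. Then $\varepsilon_{\hf}\le2\alpha$, and each of the last five terms of \eqref{eq:main} is at most $\varepsilon/5$.

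The algorithm makes $NM_{\hf}$ queries. A sample from an occupancy is the last pair of one trajectory, so it draws $m\le N(K+3M_{\hf}+2TM_{\sgd})$ trajectories. Their lengths are independent, and
\[
\E\, e^{|\tau|/(2H)}=\frac{1-\gamma}{e^{-1/(2H)}-\gamma}\le2 .
\]
By Markov's inequality, the total length is at most $2H(m+\log(2/\delta))$ with probability at least $1-\delta/2$. Substituting the parameters gives the stated counts.
\end{proof}

\section{Discussion on the Horizon Factor}\label{apx:example}

We show that \eqref{eq:main} becomes false if $H^2$ in its last term is replaced by any constant multiple of $H$. The proofs above do not use this example.

Let $H$ be an even integer. Take the standard radii, $\delta=1/4$, $\zeta=1$, $\beta=H^{-6}$ and $N=H/(4\beta)$. There are three actions and three states $s_{\init},s_+,s_-$, the last two absorbing. From $s_{\init}$, action $1$ leads to $s_+$, and actions $2$ and $3$ lead to $s_-$. In $\R^3$, let
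\[
\phi(s_{\init},1)=e_1,\qquad\phi(s_{\init},2)=e_2,\qquad\phi(s_+,\cdot)=e_3,\qquad\mu^*=e_3,
\]
and let all other features be zero. Let $\pi^0$ be uniform.

The baseline plays action $3$, so its features vanish and Assumption~\ref{as:base} holds. With $v:=V^{\pi_t}(s_+;r+b^n)\le H(H+1)$, we have $q_t=\phi^\top(\gamma v,0,1+\gamma v)$. This parameter has norm at most $\sqrt2H^2\le W_\theta$, so $\varepsilon_{\bias}=0$.

Each coverage sample lies at $s_{\init}$ with probability $1/H$. By Markov's inequality, with probability at least $1/2$, at most $2NK/H=K/(2\beta)$ samples do so. On this event, the first two entries of the diagonal matrix $\hat\Sigma^n_{\cov}$ never exceed $1+1/(2\beta)\le1/\beta$. Actions $1$ and $2$ then carry the bonus in every phase, and every $\pi_t$ is uniform over them at $s_{\init}$. Hence $\Delta(\pi^{\out})=(H-1)/2$.

On the other hand, $Hd\iota/(N\beta)=O(\log H)$, and the third term of \eqref{eq:main} is at most $12$. The other terms become arbitrarily small when $T$, $M_{\sgd}$, $W_\tau$ and then $M_{\hf}$ are taken large. So the modified bound fails with probability at least $1/2$ for large $H$.

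\section{Technical Tools}

\begin{lemma}[Elliptical Potential; cf.\ \citealp{abbasi}]\label{lem:potential}
Let $X_1,\dots,X_N\succeq0$ be $d\times d$ matrices of trace at most $L$, and let $A_n:=\lambda I+\sum_{i=1}^nX_i$ with $\lambda>0$. Then
\[
\sum_{n=0}^{N-1}\min\{1,\tr(A_n^{-1}X_{n+1})\}\le2d\log(1+NL/\lambda).
\]
\end{lemma}

\begin{proof}
The eigenvalues of $A_n^{-1}X_{n+1}$ are nonnegative, so $1+\tr(A_n^{-1}X_{n+1})\le\det A_{n+1}/\det A_n$. Use $\min\{1,x\}\le2\log(1+x)$, telescope, and note that $\det A_N\le(\lambda+NL)^d$.
\end{proof}

\begin{lemma}[Vector Azuma Inequality; Theorem 3.5 of \citealp{pinelis}]\label{lem:azuma}
Let $X_1,\dots,X_m$ be martingale differences in a Euclidean space, with $\|X_j\|\le L$ almost surely. For every $x>0$,
\[
\Pr\Big[\max_{k\le m}\Big\|\sum_{j=1}^kX_j\Big\|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2mL^2}\Big).
\]
\end{lemma}

\end{document}
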